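# The Optimal Integrality Gap of Tractable Concave Relaxations for Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave relaxation assigns to every monotone submodular function $f$ on $n$ elements a concave function on $[0,1]^n$ that dominates $f$ at integer points. It is fixed before the constraint is known. The Nemhauser–Wolsey linear program is an example with constant integrality gap under every matroid constraint, but it cannot be evaluated efficiently. We determine, in the value oracle model, the best gap of a concave relaxation that *can* be evaluated efficiently. Its exponent is
$$\theta=\frac1{5+2\sqrt2}\approx0.1277 .$$
For every fixed $\delta>0$, we construct a concave relaxation with gap $O(n^{\theta+\delta})$ under all matroid constraints, which can be evaluated to any relative accuracy in randomized polynomial time. Conversely, every concave relaxation that can be evaluated to a sufficiently small constant relative error with $\exp(n^{o(1)})$ queries has gap at least $n^{\theta-\delta}$, already for partition matroids with two parts.

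## 1 Introduction

Let $V$ be a ground set of $n$ elements, and for a set function $f$ on $V$ write $f_S(i)=f(S\cup\{i\})-f(S)$. The function is monotone if these marginals are non-negative, and submodular if they can only shrink as $S$ grows. Throughout, $f$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. Its maximum over the independent sets of a matroid can be approximated within $1-1/e$ [NWF78, CCPV11], and polynomially many queries give no better constant [NW78].

For submodular minimization, the Lovász extension is a single convex function that is easy to evaluate and can be combined with any constraint [Lov83]. For maximization there are two classical candidates, the concave closure and the function behind the Nemhauser–Wolsey linear program [NW81]:
$$f^+(x)=\max\{\mathbf E f(R):\Pr[i\in R]\le x_i\ \ \forall i\},\qquad f^*(x)=\min_{S\subseteq V}\Big(f(S)+\sum_i x_if_S(i)\Big).$$
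Both have integrality gap at most $e/(e-1)$ under every matroid constraint, and both are NP-hard to evaluate [CCPV07].

Chakrabarty and Cote [CC23] sought a principled and efficient source of upper bounds on the optimum. They showed that evaluating $f^*$ takes exponentially many queries, and turned instead to dual solutions of the linear program, each built for one constraint. This leaves open whether the difficulty is peculiar to $f^*$. *How good can a concave relaxation be, if we insist on being able to evaluate it?*

A **concave relaxation** is any rule that assigns to each $f$ a concave function $g_f:[0,1]^V\to\mathbb R$ with $g_f(\mathbf 1_S)\ge f(S)$ for all $S$. Its **gap** is the least $C=C(n)$ such that, for every $f$ and every matroid, the maximum of $g_f$ over the matroid polytope is at most $C$ times the maximum of $f$ over independent sets. An **evaluator with accuracy $\varepsilon$** is a randomized algorithm that receives $x$ and the oracle for $f$, and returns a number in $[g_f(x),(1+\varepsilon)g_f(x)]$ with probability at least $2/3$.

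We answer the question up to a factor $n^{o(1)}$. Let $\theta=1/(5+2\sqrt2)$.

> **Theorem 1.** For every fixed $\delta>0$ there is a concave relaxation with $f^+\le g_f\le O(n^{\theta+\delta})f^+$ on $[0,1]^V$. Its gap is $O(n^{\theta+\delta})$, and it has an evaluator with accuracy $\varepsilon$ running in time $\mathrm{poly}(n,1/\varepsilon)$.

> **Theorem 2.** For every $\delta>0$ there is $\varepsilon_0>0$ such that the following holds for all large $n$. If a concave relaxation has an evaluator with accuracy $\varepsilon_0$ that makes at most $\exp(n^{\varepsilon_0})$ queries, then its gap is at least $n^{\theta-\delta}$. This holds already for partition matroids with at most two parts.

Theorem 2 assumes nothing about the form of $g_f$, its dependence on $f$, or the evaluator's running time. It does need two features of the model. The relaxation must not see the constraint, since the dual solutions of [CC23] have constant gap for the cardinality constraint they were built for. The accuracy must also be good, since the multilinear extension approximates $f^+$ within $e/(e-1)$.

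Technically, the exponent balances two losses. Coordinates of $x$ below a threshold $p$ can be handled by affine upper bounds, losing a factor $\sqrt{pn}$. Coordinates above $p$ can be handled by averaging $f$ over samples drawn at carefully distorted rates, losing about $p^{-(3-2\sqrt2)}$. The lower bound incurs both losses at once. It moves the point $x$ along a random path and changes the function along the way, so that the evaluator sees neither the next function nor the previous one.

### 1.1 Related Works and Future Directions

Coverage functions have tractable concave relaxations with constant gap [AS04], as do sums of matroid rank functions [CCPV07, DRY11]. For general $f$, the best published bound we know is $O(\sqrt n\log n)$. It comes from the approximation of $f(S)$ by $\sqrt{\sum_{i\in S}c_i}$ due to Goemans, Harvey, Iwata and Mirrokni [GHIM09]. A relaxation that is written down once, after polynomially many queries, approximates $f$ everywhere and therefore has gap $\Omega(\sqrt{n/\log n})$ [SF11]. Theorem 1 passes this barrier by making fresh queries at each point.

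The closest published lower bound is by Dughmi and Vondrák [DV11]. They show that maximal-in-distributional-range mechanisms lose a factor $n^\gamma$ for some small $\gamma>0$. Their argument uses that such a mechanism maximizes $\mathbf Ef(R)$ over a fixed family of distributions. We take from them the idea of amplifying a hidden failure of concavity over many rounds. An arbitrary relaxation has no fixed family of distributions, so we must also erase what earlier rounds revealed.

Other ingredients also have precedents.

- Flattening a function around typical queries is the symmetry gap technique [MSV08, Von13].
- Hiding a set of low value follows [GHIM09, SF11].
- Integrating an extension over scales recalls the potential of Filmus and Ward [FW14].
- Matching an explicit special function against an extremal random walk is in the spirit of Burkholder's method [Bur84].

A different line of work avoids evaluation. It includes the instance-wise bounds of [BQS21, CC23] and the approximate-or-separate method of Buchbinder, Naor and Wajc [BNW25]. Whether an analogue of Theorem 2 holds for succinctly represented functions, under a complexity assumption, remains open.

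### 1.2 Technical Preliminaries

Arithmetic on real numbers has unit cost. We write $f(i)=f(\{i\})$ and $x(A)=\sum_{i\in A}x_i$, and let $x|_A$ be $x$ with the coordinates outside $A$ set to zero. By Jensen's inequality, every concave relaxation satisfies $g_f\ge f^+\ge0$.

We use two published results. Submodular functions can be minimized in polynomial time [GLS81]. The maximum of $f^+$ over a matroid polytope is at most $e/(e-1)$ times the integral optimum [CCPV07].

Let $\mathrm{lin}(x)=\sum_ix_if(i)$. Choosing the single element $i$ with probability $x_i/\max(1,x(V))$ shows that
$$\mathrm{lin}(x)\le\max(1,x(V))\,f^+(x).\tag{1}$$

For $y\ge0$, let $R$ contain each $i$ independently with probability $1-e^{-y_i}$, and put $P(y)=\mathbf Ef(R)$. The first partial derivatives are $P_i=\mathbf Ef_R(i)\in[0,f(i)]$, and all second partials $P_{ij}$ are non-positive. Consequently
$$P(ty)\le\max(1,t)P(y),\qquad P(t\mathbf 1_S)\ge(1-e^{-t})f(S),\qquad P\le f^+\text{ on }[0,1]^V.\tag{2}$$

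**Claim 1.** Let $\Phi(Z,S)$ be submodular on a family of tuples of sets that is closed under coordinatewise union and intersection. Then $S\mapsto\min_Z\Phi(Z,S)$ is submodular.

*Proof.* Apply submodularity to minimizing tuples for two sets $S$ and $S'$. ∎

## 2 A Concave Relaxation with Gap $O(n^{\theta+\delta})$

Fix $p$ such that $1/p$ is an integer between $1$ and $n$. We build separate bounds for coordinates below and above $p$. The relaxation then takes the best split of the ground set between them.

### 2.1 Small Coordinates

**Lemma 1.** One can deterministically compute, in polynomial time, a family $\mathcal L$ of affine functions with non-negative coefficients and $\mathrm{lin}\in\mathcal L$, with two properties.

- Every $\ell\in\mathcal L$ satisfies $\ell(\mathbf 1_T)\ge f(T)$ for all $T$.
- For every $x\in[0,p]^V$, some $\ell\in\mathcal L$ satisfies $\ell(x)\le5\sqrt{pn}\,f^+(x)$.

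*Proof.* For $\tau>0$, call $S$ *$\tau$-independent* if $f(Y)\ge\tau|Y|$ for all $Y\subseteq S$. This can be tested by submodular minimization. Choose disjoint sets $S_1,\dots,S_{1/p}$ in turn, each a maximal $\tau$-independent subset of the elements not yet used. Let $B$ be the remaining elements, and define
$$\ell_\tau(x)=\tau pn+\tau x(B)+\mathrm{lin}(x|_{V\setminus B}).$$

Let $S$ be the smallest $S_j$, so that $|S|\le pn$. For $T\subseteq B$ put $f'(T)=\min_{Y\subseteq S}(f(T\cup Y)-\tau|Y|)$. This function is submodular by Claim 1 and has $f'(\emptyset)=0$. Maximality of $S$ gives $f'(i)<\tau$ for $i\in B$. Hence $f(T)-\tau|S|\le f'(T)\le\tau|T|$ for $T\subseteq B$. Subadditivity now gives $\ell_\tau(\mathbf 1_T)\ge f(T)$ for all $T\subseteq V$.

Let $x\in[0,p]^V$ and $v=f^+(x)$. Pick $j$ uniformly and keep each $i\in S_j$ with probability $x_i/p$. The resulting set has marginals at most $x$ and is $\tau$-independent, so $v\ge\tau x(V\setminus B)$. By (1),
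$$\ell_\tau(x)\le2\tau pn+v+v^2/\tau .$$
This is at most $5\sqrt{pn}\,v$ when $\tau\sqrt{pn}\in[v/2,v]$.

Let $\mathcal L$ consist of $\mathrm{lin}$ and all $\ell_\tau$ with $\tau=2^sf(i)/\sqrt{pn}$, where $f(i)>0$ and $s$ is an integer in $[0,\log_2n]$. If some $i$ has $v/n<f(i)\le v$, then a suitable $\tau$ is in this list.

Otherwise let $A=\{i:f(i)>v\}$. We have $x(A)<1$, since otherwise a single random element of $A$ would show $f^+(x)>v$. Thus $\mathrm{lin}(x|_A)\le v$ by (1). The other elements contribute at most $v/n$ each, so $\mathrm{lin}(x)\le2v$. ∎

### 2.2 Large Coordinates

The function $P$ is not concave. We repair this by sampling each element at a rate $h(w,x_i)$ that is nonlinear in $x_i$, and integrating over a scale parameter $w$.

Let $\lambda_0=3-2\sqrt2$. By the AM–GM inequality,
$$\beta\le\lambda_0(1+\beta)(1+2\beta)\qquad\text{for all }\beta\ge0.\tag{3}$$
Fix $\lambda\in(\lambda_0,1/5)$, and then $r\in(0,1/3)$ with $\lambda_0(1+r)^2\le\lambda(1-3r)$. Put $L=9^{1/r}p^{-\lambda}/r$. For $0<w<L$ and $p\le x\le2$, define
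$$s=\frac{wL}{L-w},\qquad U(w,x)=\big(x^{-\lambda r}+s^r\big)^{-\frac{1-\lambda}{\lambda r}},\qquad h=-U_w .$$

**Lemma 2.** The function $h$ is positive and has the following properties.

- (a) $h_w<0$ and $h_x^2/|h_w|\le-U_{xx}$.
- (b) $h$ is non-decreasing in $x$, the ratio $h/x$ is non-increasing in $x$, and $\int_0^Lh(w,p)\,dw=p^{1-\lambda}$.
- (c) $h(w,x)\ge c_0$ for $w\le1\le x$, where $c_0>0$ depends only on $\lambda$ and $r$.

*Proof.* Put
$$\pi=\frac{s^r}{x^{-\lambda r}+s^r},\qquad\alpha=(1-\lambda)(1-\pi),\qquad\beta=\frac{(1-\lambda)\pi}\lambda,\qquad\omega=\frac L{w(L-w)}.$$
Note that $1-\alpha=\lambda(1+\beta)$. Differentiation gives $h=\beta\omega U$ and
$$\frac{xh_x}h=\alpha\Big(1+\frac{\lambda r}{1-\lambda}\Big),\qquad-\frac{h_w}h=\omega\Big(\beta-r(1-\pi)+1-\frac{2w}L\Big),$$
$$-\frac{x^2U_{xx}}U=\alpha\big(1-\alpha+\lambda r\pi\big).$$
The first expression lies in $[0,1]$. Also $U$ falls from $x^{1-\lambda}$ to $0$ as $w$ runs over $(0,L)$. This proves (b).

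For (a), it suffices to show
$$\alpha\beta(1+r)^2\le(1-\alpha)(\beta-r+1-2w/L).\tag{4}$$
Suppose first that $w\le rL$. The right side is at least $\lambda(1-3r)(1+\beta)^2$. By (3), $\alpha\beta=\beta-\lambda\beta(1+\beta)\le\lambda_0(1+\beta)^2$. So (4) follows from the choice of $r$.

If $w>rL$, then $s^r\ge9x^{-\lambda r}$, so $\pi\ge0.9$, $\alpha\le0.1$ and $\beta\ge3.6$. The left side of (4) is at most $0.2\beta$, and the right side is at least $0.45\beta$.

For (c), use $h(w,x)\ge h(1,1)$. At that point $s\in[1,2]$, $\omega\ge1$ and $\pi\ge1/2$. ∎

For $A\subseteq V$ and $x\in[0,1]^V$, let $y(w)$ have coordinates $y_i(w)=h(w,x_i+p)$, and define
$$G_A(x)=\frac1{1-e^{-c_0}}\int_0^LP\big(y(w)|_A\big)\,dw .$$

**Lemma 3.** The function $G_A$ is concave and satisfies $G_A(\mathbf 1_S)\ge f(S\cap A)$. If $x_i\ge p$ for all $i\in A$, then $G_A(x)=O(p^{-\lambda})f^+(x)$.

*Proof.* The second statement follows from Lemma 2(c) and (2). For the third, Lemma 2(b) gives $y_i(w)\le2x_ih(w,p)/p$ on $A$. By (2), the integral is then at most $(L+2p^{-\lambda})P(x)$.

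We turn to concavity. All sums run over $A$, and a superscript $(i)$ means evaluation at $(w,x_i+p)$. The second derivative of the integrand in a direction $v$ is
$$\sum_iv_i^2h^{(i)}_{xx}P_i+\sum_{i,j}v_iv_jh_x^{(i)}h_x^{(j)}P_{ij}.$$
Put $d_i=|h_w^{(i)}|$ and $b_i=v_ih_x^{(i)}/d_i$. Then $\frac d{dw}P_i=-\sum_jd_jP_{ij}\ge0$. Since $P_{ij}\le0$ and $b_ib_j\ge-(b_i^2+b_j^2)/2$, the double sum is at most
$$\sum_ib_i^2d_i\,\frac{dP_i}{dw}\ \le\ -\sum_iv_i^2U^{(i)}_{xx}\frac{dP_i}{dw},$$
by Lemma 2(a). As $h_{xx}=-\partial_wU_{xx}$, the whole second derivative is at most
$$\frac d{dw}\sum_iv_i^2\,|U^{(i)}_{xx}|\,P_i .$$
The integral over $[w_0,w_1]\subset(0,L)$ therefore has second derivative at most $\sum_iv_i^2f(i)\,|U_{xx}(w_1,x_i+p)|$. This tends to zero uniformly in $x$ as $w_1\to L$. Letting $w_0\to0$ and $w_1\to L$ proves concavity. ∎

### 2.3 Analysis

*Proof of Theorem 1.* Define
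$$g_f(x)=\min_{\ell\in\mathcal L}\ \min_{A\subseteq V}\ \Big(G_A(x)+\ell(x|_{V\setminus A})\Big).$$
This is a minimum of concave functions, so it is concave. At $\mathbf 1_S$, each term is at least $f(S\cap A)+f(S\setminus A)\ge f(S)$.

Taking $A=\{i:x_i>p\}$ gives $g_f\le O(p^{-\lambda}+\sqrt{pn})f^+$. With $1/p=\lceil n^{1/(1+2\lambda)}\rceil$, this factor is $O(n^{\lambda/(1+2\lambda)})$. The exponent tends to $1/(2+1/\lambda_0)=\theta$ as $\lambda\downarrow\lambda_0$.

**Query and Runtime Analysis.** By (1), $\mathrm{lin}(x)/n\le g_f(x)\le\mathrm{lin}(x)$. It therefore suffices to estimate $g_f(x)$ within $\varepsilon\,\mathrm{lin}(x)/(2n)$.

By Lemma 2(b,c), $y_i(w)\ge pc_0$ for $w\le1$. Hence $G_A(x)\ge pf(i)$ for each $i\in A$, and an optimal $A$ lies in $V'=\{i:pf(i)\le\mathrm{lin}(x)\}$.

Draw $w$ uniformly from $(0,L)$, and then draw $R$ with rates $y(w)$. For $A\subseteq V'$, the quantity $Lf(R\cap A)/(1-e^{-c_0})$ has mean $G_A(x)$ and is at most $\mathrm{poly}(n)\,\mathrm{lin}(x)$. By Hoeffding's inequality, the average over $\mathrm{poly}(n,1/\varepsilon)$ draws is accurate for all $A\subseteq V'$ simultaneously, with probability at least $2/3$. That average is a submodular function of $A$. One submodular minimization for each $\ell\in\mathcal L$ completes the evaluation. ∎

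## 3 A Matching Lower Bound

We construct random points $x_0,\dots,x_T$ and random functions $f_0,\dots,f_{T-1}$. The function $f_t$ comes with two candidates for $x_{t+1}$ whose average is at most $x_t$. Concavity makes $g_{f_t}(x_t)$ essentially at least the average of $g_{f_t}(x_{t+1})$. An evaluator given $x_{t+1}$ cannot tell $f_t$ from $f_{t+1}$, so these inequalities can be chained. The chain ends at a point of high value and starts in a matroid polytope whose integral optimum is low.

Each element carries a weight that performs a random walk. Roughly, $f_t$ is the $a$-th power of a smoothed maximum of three total weights: the present one and the two candidates for the next one. Queries that use only present weights see the first total. Queries that use only the next weights see the corresponding candidate.

Submodularity limits how sharp the smoothing can be, and this forces the weights to drift downward. As a result only a fraction $\Gamma^{-\sigma}$ of the elements reach weight $\Gamma$, where $\sigma\approx1+1/(1-a)$, and they gain a factor $\Gamma^a$. The best value of $a/\sigma$ is $3-2\sqrt2$.

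The drift fails for the lowest weights. A second label, the block, lets us compensate for this.

### 3.1 The Random Process

Notation is local to this section. Let $a=2-\sqrt2$ and $c=1-a$, so that $1+1/c=2+\sqrt2$. Fix $\sigma\in(2+\sqrt2,4)$ and constants $1/c<A_1<A_2<A_3<\sigma-1$. Take $\varepsilon>0$ small in terms of these, and $n$ large in terms of $\varepsilon$. Put
$$k=n^{1/(2+\sigma/a)},\qquad\Gamma=k^{1/a},\qquad m=n^{60\varepsilon},\qquad T=\lceil\varepsilon^{-2}\ln n\rceil,$$
$$\eta_0=A_2\varepsilon^2/2,\qquad\eta=A_3\varepsilon^2/2 .$$
Thus $k^2\Gamma^\sigma=n$, and the exponent of $k$ tends to $\theta$ as $\sigma\downarrow2+\sqrt2$.

At each time $t$, every element has two labels, a *level* and a *block*. To pass to time $t+1$, each element first draws some hidden data. A single fair coin $\omega\in\{+,-\}$ then determines all new labels. Given the coins, different elements evolve independently, and levels evolve independently of blocks.

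**Levels.** Define $d$ by $e^{\sigma d}=\cosh(\sigma\varepsilon)$, so that $d=\sigma\varepsilon^2/2+O(\varepsilon^4)$. An integer $\ell$ has *height* $\zeta_t(\ell)=\varepsilon\ell-dt$ at time $t$. A level is either an integer of positive height $\zeta$, with weight $e^\zeta$, or the symbol *pool*, with weight $1$. Every element starts in the pool.

Let $S_t$ be the $\pm1$ random walk from $0$ that steps up with probability $q=e^{\sigma\varepsilon}/(2\cosh\sigma\varepsilon)$. Define
$$p_t(\ell)=\varepsilon\,e^{-\sigma\zeta_t(\ell)}\Pr[S_t\ge\ell].$$
Direct substitution gives $p_{t+1}(\ell)=\frac12(p_t(\ell-1)+p_t(\ell+1))$. The values $p_t(\ell)$ with $\zeta_t(\ell)>-\varepsilon$ sum to less than $1$.

The hidden data and the update are as follows.

- A pool element is temporarily assigned the unique integer $\ell$ with $\zeta_t(\ell)\in(-\varepsilon,0]$, with probability $p_t(\ell)/\Pr[\text{pool}]$. Otherwise it remains in the pool.
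- An element with a real or temporary level $\ell$ draws a uniform sign $s$. Under outcome $\omega$ it moves to $\ell+\omega s$, or to the pool if that integer has non-positive height at time $t+1$.

By induction, each level $\ell$ of positive height has probability $p_t(\ell)$ at time $t$. Write $w$ for an element's weight at time $t$, and $w^+,w^-$ for its two possible next weights.

**Lemma 4.**

- (a) $|\ln(w^\pm/w)|\le\varepsilon+d$, and $\frac12\big((w^+)^\sigma+(w^-)^\sigma\big)\le w^\sigma+1$.
- (b) $\frac12(w^++w^-)\le(1-\eta)w+2\varepsilon$.
- (c) Given $\omega$ and the new level, $\mathbf Ew\le(1-\eta)w^\omega+2\varepsilon$.
- (d) At time $T$, an element has weight at least $\Gamma$ with probability at least $\varepsilon\Gamma^{-\sigma}/2$.

*Proof.* Part (a) follows from $\max(1,e^{\sigma\zeta})\le e^{\sigma\zeta}+1$ and the choice of $d$. It implies (b) when $w\le e^{2\varepsilon}$, and (c) when $w^\omega\le e^{2\varepsilon}$.

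For larger $w$, the left side of (b) equals $we^{-d}\cosh\varepsilon$. For larger $w^\omega$, the element came from below with conditional probability at least $q$, because $\Pr[S_t\ge\ell]$ is non-increasing in $\ell$. Hence
$$\mathbf Ew\le w^\omega e^d\cosh((\sigma-1)\varepsilon)/\cosh(\sigma\varepsilon).$$
In both cases the multiplier is $1-(\sigma-1)\varepsilon^2/2+O(\varepsilon^4)\le1-\eta$.

Finally, $\zeta_T(S_T)$ has mean at least $\ln n$ and variance $O(\ln n)$, whereas $\ln\Gamma\le\frac12\ln n$. So $\Pr[S_T\ge\ell]=1-o(1)$ for the level with height in $[\ln\Gamma,\ln\Gamma+\varepsilon)$. This gives (d). ∎

**Blocks.** Let $\nu=\varepsilon^3$, $\Lambda=1+20\varepsilon$ and $J=\lceil\log_{3/2}n\rceil$, and put $\rho=1-2\nu+\nu\Lambda<1$. An element is in one of the blocks $0,\dots,J$, or in the *source*, which has index $J+1$, or is *dead*. Define
$$\pi_t(j)=\frac{\rho^t\Lambda^j}{k\sum_{i=0}^J\Lambda^i}\qquad(0\le j\le J).$$
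Initially an element is in block $j$ with probability $\pi_0(j)$. The remaining probability is split equally between the source and dead.

The hidden datum is a *mark* in $\{+,-,0\}$.

- An element of a block receives each of the marks $+$ and $-$ with probability $\nu$.
- A source element receives each with probability $\nu\Lambda\pi_t(J)/\Pr[\text{source}]$.
- All other elements have mark $0$ and do not move.

Under outcome $\omega$, an element marked $\omega$ moves from $j$ to $j-1$, and dies if $j=0$. An element marked $-\omega$ dies.

By induction, block $j$ has probability $\pi_t(j)$ at time $t$. Since $T/k=o(1)$, the source and dead each always have probability at least $1/3$.

The *atoms* of step $t$ are the classes $(j,\text{mark})$ with $j\le J$, together with $(J+1,+)$ and $(J+1,-)$. Each block at time $t$, and each block at time $t+1$, is a union of atoms. We regard an atom both as a class and as its set of elements. Its *mass* $\mu$ is $k$ times its probability. The total mass is at most $2$, and every atom has mass at least
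$$\nu\rho^T\Lambda^{-J}/(J+1)\ge1/m .$$

**Points.** Put $\kappa=1/(T+1)$. A dead element has $x_t(i)=0$. An element with index $j\le J+1$ and weight $w$ has
$$x_t(i)=\kappa\,(2/3)^j\min\{1,\ (w^\sigma+T-t)/\Gamma^\sigma\}.$$
The two candidates $x^+,x^-$ for $x_{t+1}$ satisfy
$$\tfrac12(x^++x^-)\le x_t\le\kappa\mathbf 1.\tag{5}$$
For an element with mark $0$, this follows from Lemma 4(a) and the concavity of $\min\{1,\cdot\}$. For a marked element, one candidate is $0$ and the other is at most $\frac32e^{\sigma(\varepsilon+d)}x_t(i)\le2x_t(i)$.

### 3.2 The Hard Functions

The function $f_t$ depends on the labels at time $t$ and the hidden data of step $t$. It does not depend on the coin $\omega$ of that step. We build it in three stages.

**A smoothed maximum.** Vectors in $\mathbb R^3$ have coordinates indexed by $0,+,-$. Let $\mathcal C$ be the cone of vectors $v_0(1,1+s_+,1+s_-)$ with $v_0\ge0$ and $|s_\pm|\le\varepsilon+5\varepsilon^2$. Let $\mathcal C_0$ consist of the nonzero $u\in\mathcal C$ with $u_++u_-\le2(1-\eta)u_0$.

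Choose a smooth even probability density supported in $[-\eta_0,\eta_0]$ and bounded by $1/(A_1\varepsilon^2)$. This is possible because $A_1<A_2$. Let $\xi$ have this density as its second derivative and vanish to the left of $-\eta_0$. Then $\xi(z)\ge\max(0,z)$, with equality when $|z|\ge\eta_0$. Also $0\le\xi'\le1$ and $\xi-z\xi'\ge0$. Define
$$N(u)=u_0\Big(1+\xi\big(\tfrac{u_+}{u_0}-1\big)+\xi\big(\tfrac{u_-}{u_0}-1\big)\Big),\qquad\psi(s)=ms^\varepsilon+(s/k)^a .$$
We have $-s\psi''(s)\ge c\psi'(s)$ for $s>0$, and $s\psi'(s)\ge\varepsilon m$ for $s\ge1$.

**Lemma 5.** Let $u\in\mathcal C_0$.

- (a) $\max(u_0,u_+,u_-)\le N(u)\le2u_0$.
- (b) If $u_+,u_-\le(1-\eta_0)u_0$, then $N(u)=u_0$. If $u_0\le(1-\eta_0)u_\omega$, then $N(u)=u_\omega$.
- (c) For $v,v'\in\mathcal C$, the function $\Psi=\psi\circ N$ satisfies $D\Psi[v]\ge0$ and $D^2\Psi[v,v']\le0$ at $u$.

*Proof.* One argument of $\xi$ is at most $-\eta<-\eta_0$. So near $u$ we have $N=u_0(1+\xi(z))$, where $z=u_\omega/u_0-1$ for a single $\omega$. This gives (a) and (b). Moreover,
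$$DN[v]=v_0(1+\xi-z\xi'+s_\omega\xi')\ge v_0(1-|s_\omega|),\qquad D^2N[v,v]=\frac{v_0^2\,\xi''(z)(s_\omega-z)^2}{u_0}.$$
The second expression vanishes unless $|z|\le\eta_0$. Therefore
$$0\le N\cdot D^2N[v,v]\le(1+O(\varepsilon))\,v_0^2/A_1\le c\,(DN[v])^2 .$$
The Hessian of $N$ is positive semidefinite, so Cauchy–Schwarz gives $N\cdot D^2N[v,v']\le c\,DN[v]\,DN[v']$. Now (c) follows from $-s\psi''\ge c\psi'$. ∎

**A base weight controlled by the marks.** Let $\beta=\sigma\varepsilon^2$ and $\tau=((1-\beta)^{-2}-1)/\varepsilon$, so that $\tau<8\varepsilon$. Choose a smooth non-decreasing function $\chi$ with $z\chi'(z)\le\chi(z)$ and
$$\chi=\begin{cases}(1-\beta)(1-\tau)&\text{on }[0,1/2],\\1&\text{on }[1-\varepsilon,1+\varepsilon],\\(1-\beta)(1+\tau)&\text{on }[1+10\varepsilon,\infty).\end{cases}$$
Such a function exists because $\ln\chi$ need only rise with slope less than $1$ in $\ln z$.

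Let $I_\pm$ be the set of elements marked $\pm$, and let
$$e_\pm=\big(1,\ (1-\beta)(1\pm\varepsilon),\ (1-\beta)(1\mp\varepsilon)\big)\in\mathcal C .$$
For $y\ge0$ with $b=y(V)>0$, define
$$W(y)=\varepsilon^{-2}\,b\sum_{s=\pm}\chi\Big(\frac{y(I_s)}{\nu b}\Big)e_s,$$
and put $W(0)=0$. Since $0\le z\chi'\le\chi$, every first partial derivative of $W$ lies in $\mathcal C$. Every second partial derivative has norm $O_\varepsilon(1/b)$.

Put $v_i=(w_i,w_i^+,w_i^-)$, which lies in $\mathcal C$ by Lemma 4(a). For $0\le z\le y$, define
$$u(z,y)=\sum_iz_iv_i+W(y),\qquad G(z,y)=K\psi(y(V))+\Psi(u(z,y)),$$
with $G(0,0)=0$. Here $K$ is a large constant depending on $\varepsilon$. Identifying sets with their indicator vectors, let
$$H(Y)=\min_{Z\subseteq Y}\big(G(Z,Y)+|Y\setminus Z|\big).$$

**Lemma 6.** The function $H$ is monotone and submodular. It has $H(\emptyset)=0$, and its marginals are at most $m^2$.

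*Proof.* Let $y\ne0$ and $u=u(z,y)$. By Lemma 4(b),
$$\tfrac12(u_++u_-)-(1-\eta)u_0\le2\varepsilon b-(\beta-\eta)W_0\le0,$$
since $W_0\ge\varepsilon^{-2}b$. Thus $u\in\mathcal C_0$.

By Lemma 5(c), the first partials of $G$ are non-negative. The only term in a second partial that can be positive is $D\Psi[\partial_i\partial_jW]$. As $N(u)\ge b$, this term is $O_\varepsilon(\psi'(b)/b)=O_\varepsilon(|\psi''(b)|)$. For large $K$ it is outweighed by $K\psi''(b)$.

So all second partials of $G$ are non-positive on the convex cone $\{0\le z\le y\}$ away from the origin, and $G$ is continuous at the origin. It follows that $G$ is monotone and submodular on pairs $Z\subseteq Y$. Claim 1 shows that $H$ is submodular. For monotonicity, intersect a minimizer for the larger set with the smaller set. Finally, taking $Z=\emptyset$ gives $H(\{i\})=O_\varepsilon(m)\le m^2$. ∎

**Hiding the atoms.** Let $\varphi(\mu)=\mu(4-\mu)$, which is increasing and concave on $[0,2]$. With $X$ ranging over sets of atoms, define
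$$f_t(S)=\min\Big\{k,\ \min_X\mathrm{val}(X)\Big\},\qquad\mathrm{val}(X)=m^7\varphi(\mu(X))+m^{-6}H(S\cap X)+|S\setminus X| .$$

The marginals of $m^{-6}H$ are at most $m^{-4}\le1$. Hence the inner minimum is also the minimum of
$$m^7\varphi(\mu(X))+m^{-6}H(Y)+|S\setminus Y|$$
over $X$ and $Y\subseteq S\cap X$. This is submodular in $S$ by Claim 1, and it is monotone. Truncating a monotone submodular function at $k$ preserves both properties. So $f_t$ is a valid instance.

### 3.3 What an Evaluator Sees

The labels at any one time define a *decoy* function. Using the weights and blocks at that time, put
$$\bar H(Y)=K\psi(|Y|)+\min_{Z\subseteq Y}\Big(\psi\big(w(Z)+2\varepsilon^{-2}|Y|\big)+|Y\setminus Z|\Big).$$
Define $\bar f_t$ by the formula for $f_t$ with two changes: $H$ is replaced by $\bar H$, and $X$ ranges over unions of the blocks $0,\dots,J$, block $j$ having mass $k\pi_t(j)$.

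**Lemma 7.** Fix a set $S$ and $t'\in\{t,t+1\}$. Condition on the labels at time $t'$ and on the coins tossed before that time. Then
$$\Pr[f_t(S)\ne\bar f_{t'}(S)]\le\exp(-\sqrt m).$$

*Proof.* In this proof, "block" means one of the blocks $0,\dots,J$ at time $t'$. Under the conditioning, the remaining data of different elements are independent, and level data are independent of block data. We use polynomially many events, each failing with probability $\exp(-\Omega_\varepsilon(m))$.

*Step 1: elements outside the blocks.* Each such element belongs to an atom with probability at most $6/k$. If $S$ has at least $2k$ such elements, a Chernoff bound shows that at least $k$ of them lie in no atom. Both functions then equal $k$.

Otherwise, we may assume that at most $m$ of them lie in atoms. Removing mass at least $1/m$ from $X$ lowers $m^7\varphi$ by at least $m^5$, and does not increase $H$. So a minimizer of $\mathrm{val}$ contains no atom outside the blocks.

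*Step 2: a minimizer does not split a block.* Suppose a minimizer $X$ contains a fraction $\alpha\in(0,1)$ of the mass of a block $B$. Then $\alpha\le1-\nu$. Let $s=|S\cap B|$ and $s'=|S\cap B\cap X|$. By Hoeffding's inequality, applied in advance to every union of atoms within a block, we may assume
$$|s'-\alpha s|\le\sqrt{ms}.\tag{6}$$

Let $X^+=X\cup B$ and $X^-=X\setminus B$. The inequality $\mathrm{val}(X)\le\mathrm{val}(X^+)$ gives $(1-m^{-4})(s-s')\le4m^7$. Together with (6), this forces $s\le m^8$. Since $\varphi$ is quadratic,
$$\begin{aligned}\mathrm{val}(X)-\alpha\,\mathrm{val}(X^+)-(1-\alpha)\,\mathrm{val}(X^-)&\ge m^7\mu(B\cap X)\,\mu(B\setminus X)-|s'-\alpha s|-m^{-4}s\\&\ge m^5-m^{4.5}-m^4>0 .\end{aligned}$$
This contradicts minimality.

A minimizer is therefore a union of blocks. Each of these blocks contains at least $m^5$ elements of $S$, since otherwise removing it would lower the value. The same holds for a minimizer in the decoy. It remains to show that $H(Y)=\bar H(Y)$, where $Y=S\cap X$ and $X$ is any nonempty union of this kind. There are at most $2^{J+1}=\mathrm{poly}(n)$ such unions.

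*Step 3: the base weight.* Let $b=|Y|$. If $t'=t$, then (6) shows that both arguments of $\chi$ in $W(Y)$ are $1+o(1)$. Hence
$$W(Y)=2\varepsilon^{-2}b\,(1,\ 1-\beta,\ 1-\beta).$$
If $t'=t+1$, the argument for the mark $\omega$ is $\Lambda/\rho+o(1)>1+10\varepsilon$, and the argument for $-\omega$ is $0$. Hence
$$W_\omega=2\varepsilon^{-2}b(1-\beta)^2(1+\tau\varepsilon)=2\varepsilon^{-2}b,\qquad W_0=2\varepsilon^{-2}b(1-\beta).$$

If $t'=t$, call coordinate $0$ *known* and the coordinates $\pm$ its *rivals*. If $t'=t+1$, call $\omega$ known and $0$ its rival. In both cases the known coordinate of $W(Y)$ is $2\varepsilon^{-2}b$, and each rival is $1-\beta$ times this. Lemma 5(a) now gives $H(Y)\ge\bar H(Y)$.

*Step 4: the weights.* Fix a minimizer $Z$ for $\bar H(Y)$. It depends only on the conditioned labels. Let $\bar w_i$ denote the weights at time $t'$, and let
$$\bar u=\bar w(Z)+2\varepsilon^{-2}b$$
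be the known coordinate of $u(Z,Y)$. Removing an element $i$ from $Z$ does not help, so
$$1\ge\psi(\bar u)-\psi(\bar u-\bar w_i)\ge\bar w_i\psi'(\bar u)\ge\varepsilon m\,\bar w_i/\bar u .$$
Therefore $\sum_{i\in Z}\bar w_i^2\le\bar u^2/(\varepsilon m)$.

By Lemma 4(b,c), each rival coordinate of $u(Z,Y)$ has mean at most
$$(1-\eta)\bar w(Z)+2\varepsilon b+2\varepsilon^{-2}b(1-\beta)\le(1-\eta)\bar u .$$
Its random summands are independent and range over intervals of length at most $\bar w_i$. By Hoeffding's inequality, it exceeds $(1-\eta_0)\bar u$ with probability at most $\exp(-2(\eta-\eta_0)^2\varepsilon m)$. If no rival does so, Lemma 5(b) gives $N(u(Z,Y))=\bar u$. Hence $H(Y)\le\bar H(Y)$. ∎

### 3.4 Analysis

*Proof of Theorem 2.* Let the evaluator have accuracy $\varepsilon_0=\varepsilon^3$ and make at most $Q=\exp(n^{\varepsilon_0})$ queries. Let $C\ge1$ be the gap for partition matroids with at most two parts. We may assume $C\le n$. The free matroid then gives $0\le g_{f_t}\le nk$ everywhere. Define
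$$\mathcal A_t=\mathbf E\,g_{f_t}(x_t),\qquad\mathcal B_t=\mathbf E\,g_{f_t}(x_{t+1}).$$

*Moving the point.* Let $\bar x=(x^++x^-)/2$. By (5), $x_t=(1-\kappa)\bar x+\kappa y$ for some $y\in[0,1]^V$. The function $g_{f_t}$ is concave and non-negative, and it does not depend on the coin of step $t$. Hence
$$\mathcal A_t\ge(1-\kappa)\mathcal B_t.\tag{7}$$

*Changing the function.* Fix the history of labels at time $t+1$ only through their current values, together with the coins tossed so far and the evaluator's random bits. Run the evaluator at $x_{t+1}$, answering at most $Q$ queries according to $\bar f_{t+1}$. This determines a fixed list of queries. By Lemma 7, both $f_t$ and $f_{t+1}$ agree with $\bar f_{t+1}$ on the whole list, except with probability $2Qe^{-\sqrt m}$. When they agree, the evaluator gives the same output on both functions.

On the other hand, whenever $g_{f_{t+1}}(x_{t+1})>(1+\varepsilon_0)g_{f_t}(x_{t+1})$, the two outputs differ with probability at least $1/3$. That event therefore has probability at most $6Qe^{-\sqrt m}$, and so
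$$\mathcal B_t\ge\mathcal A_{t+1}/(1+\varepsilon_0)-1/T.\tag{8}$$
Chaining (7) and (8) gives
$$\mathcal A_0\ge n^{-3\varepsilon}\mathcal B_{T-1}-1.\tag{9}$$

*The last point has high value.* Let $S^*$ consist of the elements that are in block $0$ and have weight at least $\Gamma$ at time $T$. By Lemma 4(d),
$$\mathbf E|S^*|\ge n\cdot\frac1{km}\cdot\frac{\varepsilon\Gamma^{-\sigma}}2=\frac{\varepsilon k}{2m}.$$
So $|S^*|\ge2k/m^2$ with probability at least $1/2$. In that case, Lemma 5(a) and $\Gamma^a=k$ give
$$f_{T-1}(S^*)\ge\min\Big\{k,\ m^{-6}\min_{Z\subseteq S^*}\big(\psi(\Gamma|Z|)+|S^*\setminus Z|\big)\Big\}\ge k/m^8 .$$
Since $x_T\ge\kappa\mathbf 1_{S^*}$ and $g_f\ge f^+$, we obtain $\mathcal B_{T-1}\ge\kappa k/(2m^8)$.

*The first point is feasible for a matroid of low value.* Let $F$ be the union of the blocks at time $0$. All weights at that time are $1$. Thus $x_0(i)\le\Gamma^{-\sigma}=k^2/n$ on $F$, and $x_0(V\setminus F)\le n(2/3)^{J+1}\le1$. Except with exponentially small probability, $|F|\le2n/k$. Then $x_0$ lies in the polytope of the partition matroid that allows $\lceil2k\rceil$ elements from $F$ and one from $V\setminus F$.

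For an independent set $S$, take $X$ to be all the atoms. Then $|S\setminus X|\le1$. Writing $Y=S\cap X$, we have $H(Y)\le G(Y,Y)=O_\varepsilon(mn^\varepsilon)\le m^6$. Hence $f_0(S)\le4m^7+2\le5m^7$, and so $\mathcal A_0\le5m^7C+1$.

Substituting both estimates into (9) yields
$$C\ge k/m^{16}=n^{1/(2+\sigma/a)-960\varepsilon}.$$
Choose $\sigma$ close enough to $2+\sqrt2$, and then $\varepsilon$ small enough, to make this exponent at least $\theta-\delta$. ∎

## 4 Conclusion

The intractability of the Nemhauser–Wolsey function $f^*$ is shared by every concave relaxation with a small gap. In the value oracle model, the best gap of an accurately evaluable concave relaxation, fixed before the matroid is known, has exponent exactly $1/(5+2\sqrt2)$. This is well below the exponent $1/2$ of relaxations written down in advance, but the gap is still polynomial. Constant-factor upper bounds obtained by concave programming must therefore adapt to the constraint, as the dual certificates of [CC23] do, use only coarse evaluation, or exploit more structure in $f$. Our bounds leave a factor $n^{o(1)}$ undetermined, and Theorem 2 does not address relaxations that are not concave.

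## References

- [AS04] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- [BNW25] N. Buchbinder, J. Naor, and D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605.
- [BQS21] E. Balkanski, S. Qian, and Y. Singer. Instance specific approximations for submodular maximization. *ICML*, 2021.
- [Bur84] D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
- [CC23] D. Chakrabarty and L. Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808.
- [CCPV07] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- [CCPV11] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
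- [DRY11] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.
- [DV11] S. Dughmi and J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. *FOCS*, 2011.
- [FW14] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- [GHIM09] M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
- [GLS81] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.
- [Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- [MSV08] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.
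- [NW78] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.
- [NW81] G. Nemhauser and L. Wolsey. Maximizing submodular set functions: formulations and analysis of algorithms. *Ann. Discrete Math.*, 1981.
- [NWF78] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- [SF11] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
- [Von13] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
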